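# Subdifferential stability of convexity: sharp rates and martingale variation

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower semicontinuous function whose Clarke subdifferential is $\varepsilon$-monotone is known to be $\varepsilon$-convex, and the converse holds up to a factor 2. We determine how far such a subdifferential can be from the subdifferential of a convex function, for functions with domain in the unit ball of a Banach space $X$ of dimension at least two. If points may be moved by $1/n$, with $n\ge 32$, the worst-case displacement of the subgradients has order $\varepsilon V_X(n)$, where $V_X(n)$ is the maximal variation of an $n$-step martingale in the unit ball. The constants are universal in infinite dimensions and depend on the dimension otherwise. Consequently, as $\varepsilon\to0$, the worst-case Hausdorff distance between the graphs has order $\varepsilon^{2/3}$ in Hilbert and finite dimensional spaces, and has order $\varepsilon^{1/2}$ if, and only if, $X$ is not superreflexive. For 1-Lipschitz functions on the unit cube of $\mathbb R^d$, $d\ge2$, the worst-case $L^p$ distance between the gradients has order $\varepsilon^{\min\{2/3,\,2/(p+1)\}}$.

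**Key words** Approximate convexity, submonotone operator, subdifferential, martingale, superreflexivity.

**2020 AMS Subject Classification** *Primary* 26B25; 47H05; *Secondary* 49J52; 46B20.

## 1 Introduction

A function is approximately convex at a point, in the sense of Ngai-Luc-Théra [16], when for each $\varepsilon>0$ it is $\varepsilon$-convex on some ball around that point. Submonotonicity is obtained from $\varepsilon$-monotonicity in the same way (see Section 2 for the definitions, and [10, 12] for the two $\varepsilon$-notions). The two properties correspond to each other through the Clarke subdifferential. This was shown in [5] for locally Lipschitz functions, and in [6, 17] for lower semicontinuous ones. The proof of Daniilidis-Jules-Lassonde [6] rests on a three points mean value inequality, which covers the convex case $\varepsilon=0$ and the case $\varepsilon>0$ at once. It is then natural to ask how far apart these two cases really are: *what is the exact order of the distance from an $\varepsilon$-monotone subdifferential to the subdifferentials of convex functions?*

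On the real line the answer is $\varepsilon$, because Páles [18] proved that an $\varepsilon$-convex function of one variable is the sum of a convex function and an $O(\varepsilon)$-Lipschitz one. On the unit ball of a general space, the convex envelope and the Brøndsted-Rockafellar theorem [1] give the routine bound $O(\varepsilon^{1/2})$. Two other lines of work are related to the question. Cepedello Boiso [4] characterized superreflexivity by the approximation of Lipschitz functions by differences of convex functions (see [8] for refinements). Brückerhoff-Juillet [2] showed that the martingale Wasserstein inequality, an estimate in the same spirit as the theorem of Páles, fails in the plane. To our knowledge, the optimal rate has not been determined in any space of dimension greater than one.

In this work we determine it, up to constants, in every such space. The answer is expressed by the maximal variation $V_X(n)$ of $n$-step martingales in the unit ball, a quantity studied for scalar martingales by Mertens-Zamir [15]. For functions with domain in the unit ball and $n\ge32$, an error $1/n$ on the points costs, in the worst case, an error of order $\varepsilon V_X(n)$ on the subgradients (Theorem 9). The constants are universal when $X$ is infinite dimensional. The main point is the lower bound, which encodes an arbitrary martingale, together with its history, in the subdifferential of a single function.

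It follows that the Hausdorff distance has order $\varepsilon^{2/3}$ in Hilbert spaces of dimension at least two, and that the routine square root is optimal precisely in the spaces that are not superreflexive. In a superreflexive space, the critical exponent is $q/(2q-1)$, where $q$ is the infimum of the power types of convexity of the equivalent norms (Theorem 10). For Lipschitz functions on a cube we also compare gradients at the same point, and obtain the sharp exponent in every $L^p$ norm, with a change of regime at $p=2$ (Theorem 11). The last section treats operators that are not subdifferentials, in reflexive spaces.

## 2 A Jensen inequality for $\varepsilon$-convex functions

In what follows, $X\ne\{0\}$ is a real Banach space with closed unit ball $B$ and dual $X^*$. Operators $T:X\rightrightarrows X^*$ are identified with their graphs, and $\partial f$ denotes the Clarke subdifferential. For convex $f$ it is the subdifferential of convex analysis, and it always contains the Fréchet subdifferential. We write $a\asymp b$ when $a/b$ stays between two positive constants. Besides the Ekeland variational principle [7], we use three known results, in which $f,g:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous.

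**Optimality Property** (see [6, Section 2]): *If $\varphi$ is convex Lipschitz and $f+\varphi$ has a finite local minimum at $x$, then $0\in\partial f(x)+\partial\varphi(x)$.*

**Brøndsted-Rockafellar Theorem** [1]: *Let $g$ be convex, $x\in\operatorname{dom}g$, $u\in X^*$ and $\eta,\alpha>0$. If $g\ge g(x)+\langle u,\cdot-x\rangle-\eta$, then some $(y,y^*)\in\partial g$ satisfies $\|y-x\|\le\alpha$ and $\|y^*-u\|\le\eta/\alpha$.*

**Three Points Inequality** [6, Theorem 1]: *Given distinct $x,y\in\operatorname{dom}f$, a point $z\in(x,y)$ and a real $r\le f(z)$, there are $(x_n,x_n^*),(y_n,y_n^*)\in\partial f$, with $x_n$ converging to a point of $[x,z)$ and $y_n$ to a point of $(z,y]$, such that*
$$\liminf_n\Big\langle x_n^*-y_n^*,\frac{y_n-x_n}{\|y_n-x_n\|}\Big\rangle\ge\frac{r-f(x)}{\|z-x\|}+\frac{r-f(y)}{\|z-y\|}.$$

**Definition 1 ($\varepsilon$-convexity and $\varepsilon$-monotonicity)** Let $\varepsilon>0$. A function $f$ is *$\varepsilon$-convex* if, for all $x,y$ and all $t\in(0,1)$,
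$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\|.\tag{1}$$
An operator $T$ is *$\varepsilon$-monotone* if $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for all $(x,x^*),(y,y^*)\in T$. We denote by $\mathcal C_\varepsilon$ the set of lower semicontinuous $\varepsilon$-convex functions $f$ with $\emptyset\ne\operatorname{dom}f\subset B$.

Observe that $\mathcal C_\varepsilon=\varepsilon\,\mathcal C_1$ and that a $\theta$-Lipschitz function is $2\theta$-convex. Moreover, (1) is preserved by finite maxima and by the addition of a convex function.

The first two assertions below are global forms of [6, Theorem 5 and Proposition 3]. They show that all our estimates for $\mathcal C_\varepsilon$ hold, up to a factor 2, for functions with $\varepsilon$-monotone subdifferential.

**Proposition 2 (Subgradient and Jensen inequalities)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous.*

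(i) *If $\partial f$ is $\varepsilon$-monotone, then $f$ is $\varepsilon$-convex.*

(ii) *If $f$ is $\varepsilon$-convex, then $\partial f$ is $2\varepsilon$-monotone, and for $(x,x^*)\in\partial f$ and $y\in X$,*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\varepsilon\|y-x\|.\tag{2}$$

(iii) *If $f$ is $\varepsilon$-convex, then for every convex combination $z=\sum_{i=1}^N\lambda_ix_i$ of points of $\operatorname{dom}f$,*
$$f(z)\le\sum_i\lambda_if(x_i)+\varepsilon\sum_i\lambda_i\|x_i-z\|.\tag{3}$$

**Proof.** (i) Take $z=tx+(1-t)y$ in the Three Points Inequality. Its left-hand side is at most $\varepsilon$. Multiplying by $t(1-t)\|x-y\|$ and letting $r$ increase to $f(z)$ gives (1).

(ii) Let $y\in\operatorname{dom}f$. For $x'\in\operatorname{dom}f$ and $t\in(0,1)$, inequality (1) gives
$$\frac{f(x'+t(y-x'))-f(x')}{t}\le f(y)-f(x')+\varepsilon\|y-x'\|.$$
Let $t\searrow0$, $x'\to x$ and $f(x')\to f(x)$. Since $y-x'\to y-x$, the Clarke-Rockafellar subderivative of $f$ at $x$ in the direction $y-x$ is at most $f(y)-f(x)+\varepsilon\|y-x\|$. This proves (2). Adding two such inequalities proves $2\varepsilon$-monotonicity.

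(iii) The domain of $f$ is convex, so $f(z)$ is finite. For $t\in(0,1)$ and $0\le i\le N$, put
$$c_i:=1-t+t\sum_{j\le i}\lambda_j,\qquad z_i:=\frac1{c_i}\Big((1-t)z+t\sum_{j\le i}\lambda_jx_j\Big).$$
Then $z_0=z_N=z$ and $c_iz_i=c_{i-1}z_{i-1}+t\lambda_ix_i$. Hence, by (1),
$$c_if(z_i)\le c_{i-1}f(z_{i-1})+t\lambda_i\big(f(x_i)+\varepsilon\|x_i-z_{i-1}\|\big).$$
Summing over $i$ and dividing by $t$, we get $f(z)\le\sum_i\lambda_i(f(x_i)+\varepsilon\|x_i-z_{i-1}\|)$. Every $z_i$ tends to $z$ as $t\searrow0$, and (3) follows. ■

## 3 Martingale variation and convex approximation

All martingales below are defined on finite probability spaces, and their initial value may be random.

**Definition 3 (Maximal variation)** The *variation* of a martingale $(M_0,\dots,M_n)$ is $\sum_{k=1}^n\mathbb E\|M_k-M_{k-1}\|$. We denote by $V_X(n)$ the supremum of the variations of the $n$-step martingales with values in $B$.

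The sequence $V_X$ is nondecreasing and subadditive, and $1\le V_X(n)\le2n$. In a Hilbert space the increments are orthogonal, so $V_X(n)\le\sqrt n$. By John's theorem, $V_X(n)\le\sqrt{dn}$ when $\dim X=d$.

The next lemma builds a convex function from a supremum over martingales. This device goes back to the renorming theorem of Pisier [19].

**Lemma 4 (A convexifying function)** *Let $n\ge1$ and $V:=V_X(n)$. There is a convex $2V$-Lipschitz function $\psi_n:X\to\mathbb R$ such that, for every convex combination $z=\sum_i\lambda_ix_i$ of points of $B$,*
$$\sum_i\lambda_i\|x_i-z\|\le\sum_i\lambda_i\psi_n(x_i)-\psi_n(z)+2V/n.\tag{4}$$
*Moreover, for $x,y\in B$ and $p\in\partial\psi_n(x)$,*
$$\|y-x\|\le\psi_n(y)-\psi_n(x)-\langle p,y-x\rangle+4V/n.\tag{5}$$

**Proof.** For $x\in2B$ and $0\le k\le n$, let $\Phi_k(x)$ be the supremum of the variations of the $k$-step martingales in $2B$ with $\mathbb EM_0=x$. Then $\Phi_0=0$ and $0\le\Phi_k\le2V$. A random choice among several martingales, made at time 0, is again a martingale. Hence $\Phi_k$ is concave.

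Let $z=\sum_i\lambda_ix_i$, and let $M^i$ be $k$-step martingales in $2B$ with $\mathbb EM^i_0=x_i$. Starting from $z$, choose $i$ with probability $\lambda_i$, jump to $M^i_0$, and then follow $M^i$. This is a $(k+1)$-step martingale. Since $\mathbb E\|M_0^i-z\|\ge\|x_i-z\|$, we obtain, for $k<n$,
$$\Phi_{k+1}(z)\ge\sum_i\lambda_i\|x_i-z\|+\sum_i\lambda_i\Phi_k(x_i).$$
Averaging over $k=0,\dots,n-1$ shows that the convex function $\psi:=-\frac1n\sum_{k=0}^{n-1}\Phi_k$ satisfies (4).

The values of $\psi$ on $2B$ lie in $[-2V,0]$. For $x,y\in B$ with $t:=\|y-x\|>0$, the point $w:=y+(y-x)/t$ belongs to $2B$, and
$$\psi(y)-\psi(x)\le\tfrac{t}{1+t}\big(\psi(w)-\psi(x)\big)\le2Vt.$$
Therefore $\psi_n:=\inf_{y\in B}\{\psi(y)+2V\|\cdot-y\|\}$ is convex, is $2V$-Lipschitz, and agrees with $\psi$ on $B$.

To get (5), apply (4) to the midpoint $z$ of $[x,y]$ and use $\psi_n(z)\ge\psi_n(x)+\frac12\langle p,y-x\rangle$. ■

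We say that an operator $T$ is *$(\alpha,\beta)$-covered* by an operator $S$ if, for each $(x,x^*)\in T$, some $(y,y^*)\in S$ satisfies $\|x-y\|\le\alpha$ and $\|x^*-y^*\|\le\beta$. Two operators are *$(\alpha,\beta)$-close* if each is $(\alpha,\beta)$-covered by the other.

**Theorem 5 (Convex approximation)** *For every $f\in\mathcal C_\varepsilon$ and $n\ge1$, there is a lower semicontinuous convex function $g$, with the same domain as $f$, such that $\partial f$ and $\partial g$ are $(1/n,\,6\varepsilon V_X(n))$-close.*

**Proof.** Put $V:=V_X(n)$, $\eta:=2\varepsilon V/n$ and $h:=f+\varepsilon\psi_n$. By (3) and (4), the convex hull of $h$ is at least $h-\eta$. Since $h$ is lower semicontinuous, its closed convex hull $g$ satisfies
$$h-\eta\le g\le h.\tag{6}$$

Let $(x,x^*)\in\partial f$ and pick $p\in\partial\psi_n(x)$, so that $\|p\|\le2V$. Inequalities (2) and (5) give
$$h\ge h(x)+\langle x^*+\varepsilon p,\cdot-x\rangle-2\eta.$$
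This continuous affine minorant of $h$ is also a minorant of $g$, and $h(x)\ge g(x)$. The Brøndsted-Rockafellar Theorem yields $(y,y^*)\in\partial g$ with $\|y-x\|\le1/n$ and $\|y^*-x^*-\varepsilon p\|\le4\varepsilon V$. Thus $\|y^*-x^*\|\le6\varepsilon V$.

Conversely, let $(y,y^*)\in\partial g$. By (6), the point $y$ minimizes $h-y^*$ up to $\eta$. The Ekeland principle provides a point $x$, with $\|x-y\|\le1/n$, that minimizes
$$f-y^*+\big(\varepsilon\psi_n+n\eta\|\cdot-x\|\big).$$
The function in parentheses is convex and $4\varepsilon V$-Lipschitz. By the Optimality Property, some $x^*\in\partial f(x)$ satisfies $\|x^*-y^*\|\le4\varepsilon V$. ■

**Remark.** Suppose that a lower semicontinuous $f$ is approximately convex at $x_0\in\operatorname{dom}f$. For small $r$, its restriction $f_r$ to $x_0+rB$, extended by $+\infty$, is $\varepsilon(r)$-convex, where $\varepsilon(r)\to0$. Applying Theorem 5 to $f_r(x_0+r\,\cdot)/r$ shows that $\partial f_r$ is $(r/n,\,6\varepsilon(r)V_X(n))$-close to the subdifferential of a convex function.

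## 4 Optimality of the estimate

The examples of this section come from an interpolation lemma. Each is a finite maximum of smooth functions restricted to $B$, and so is approximately convex at every point.

**Lemma 6 (Interpolation)** *Let $(x_i,u_i)_{i\in I}$ be a nonempty finite family in $B\times X^*$ such that*
$$\langle u_i,x_j-x_i\rangle\le\tfrac13\|x_j-x_i\|\qquad(i,j\in I).\tag{7}$$
*Then there is $f\in\mathcal C_1$ with $u_i\in\partial f(x_i)$ for all $i$.*

**Proof.** Choose $\ell_{ij}\in X^*$ with $\|\ell_{ij}\|\le1$ and $\langle\ell_{ij},x_j-x_i\rangle=\|x_j-x_i\|$. For $\kappa>0$ put
$$\varphi_i(x):=\frac1\kappa\log\Big(\frac1{|I|}\sum_{j}\cosh\big(\kappa\langle\ell_{ij},x-x_i\rangle\big)\Big).$$
This function is smooth and 1-Lipschitz, and it vanishes at $x_i$ together with its derivative. Moreover, $\varphi_i(x_j)\ge\|x_j-x_i\|-\kappa^{-1}\log(2|I|)$. We may therefore fix $\kappa$ so that $\varphi_i(x_j)\ge\frac23\|x_j-x_i\|$ for all $i,j$.

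Let $f_i:=\langle u_i,\cdot-x_i\rangle-\frac12\varphi_i$, and let $f$ be equal to $\max_if_i$ on $B$ and to $+\infty$ elsewhere. Each $f_i$ is 1-convex, so $f\in\mathcal C_1$. By (7), $f_i(x_j)\le0=f_j(x_j)$. Thus the smooth function $f_j$ touches $f$ from below at $x_j$, and its derivative $u_j$ at that point belongs to $\partial f(x_j)$. ■

Our first example is planar, and it resists approximation by all monotone operators. Like the example of [2], it is a long, slightly perturbed row of points.

**Proposition 7 (A zigzag)** *Let $\dim X\ge2$ and $n\ge4$. There is $f\in\mathcal C_1$ such that, if $\partial f$ is $(1/n,\beta)$-covered by a monotone operator, then $\beta\ge\sqrt n/84$.*

**Proof.** The Auerbach lemma and the Hahn-Banach theorem give unit vectors $e,z\in X$ with biorthogonal functionals $e^*,z^*$ of norm one. Put $m:=\lfloor\sqrt n/2\rfloor$, $\sigma:=1/(2m^2)$ and $a:=m/6$. For $-m\le j\le m$, set
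$$x_j:=\frac j{2m}\,e+(-1)^j\sigma z\in B,\qquad u_j:=-(-1)^ja\,z^*.$$
For $i\ne j$ we have $\langle u_i,x_j-x_i\rangle\le2a\sigma=1/(6m)$ and $\|x_j-x_i\|\ge1/(2m)$. So (7) holds, and we take the function $f$ given by Lemma 6.

Suppose that the pairs $(y_j,y_j^*)=(x_j+h_j,u_j+r_j)$ belong to a monotone operator, with $\|h_j\|\le1/n\le\sigma/2$ and $\|r_j\|\le\beta$. Write $\Delta x_j:=x_{j+1}-x_j$, and similarly for the other sequences. Summing over $-m\le j<m$, we get
$$0\le\sum\langle\Delta y^*_j,\Delta y_j\rangle=\sum\langle\Delta u_j,\Delta x_j\rangle+\sum\langle\Delta r_j,\Delta x_j\rangle+\sum\langle\Delta y_j^*,\Delta h_j\rangle.$$
The first sum on the right equals $-8ma\sigma$. In the second, the contributions of $e$ telescope, so this sum is at most $\beta/m+8m\sigma\beta$. The third is at most $4m\sigma(a+\beta)$. Dividing by $8m\sigma=4/m$ gives
$$a\le\frac\beta4+\beta+\frac{a+\beta}2.$$
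Hence $\beta\ge2a/7=m/21\ge\sqrt n/84$. ■

In infinite dimensions we can start from an arbitrary martingale. The difficulty is that different nodes of its tree may have values very close to each other. We overcome it by recording the parent of each node in an additional direction.

**Proposition 8 (Encoding a martingale)** *Let $X$ be infinite dimensional, and let $(M_0,\dots,M_k)$ be a martingale in $B$ with $M_0$ constant and with variation $v\ge1$. There is $f\in\mathcal C_1$ such that, if $\partial f$ is $(1/(32k),\beta)$-covered by the subdifferential of a proper lower semicontinuous convex function, then $\beta\ge v/60$.*

**Proof.** We may take the initial $\sigma$-algebra to be trivial. Let $I$ be the tree of the filtration, whose nodes are the pairs formed by a time and an atom at that time. Let $m_j$ be the value of the martingale at the node $j$. If $j$ is not the root, let $j^-$ be its parent and put $l_j:=\|m_j-m_{j^-}\|\le2$.

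Let $E$ be the span of the $m_j$. Take an Auerbach basis in an $|I|$-dimensional subspace of $X/E$, extend its functionals to $X/E$, and lift its vectors to $X$. Since $E$ is finite dimensional, the lifts can be chosen of norm one. We obtain $z_i\in X$ and $z_i^*\in X^*$ with
$$\|z_i\|=\|z_i^*\|=1,\qquad\langle z_i^*,z_j\rangle=\delta_{ij},\qquad z_i^*|_E=0.$$
Put $\sigma:=1/(4v)$ and $a:=2v/9$, so that $a\sigma=1/18$. Define
$$s_j:=\sigma l_jz_{j^-},\qquad x_j:=\tfrac12m_j+s_j\in B,\qquad u_j:=az_j^*,$$
where $s_j:=0$ at the root. Then
$$\langle u_i,x_j-x_i\rangle=\begin{cases}l_j/18&\text{if } i=j^-,\\ 0&\text{otherwise.}\end{cases}\tag{8}$$

Suppose that $i=j^-$. Apply $z_i^*$ to $x_j-x_i$, and also $z^*_{i^-}$ if $i$ is not the root. This shows that $\|s_j\|$ and $\|s_i\|$ are both at most $\|x_j-x_i\|$. Hence $\frac12l_j\le3\|x_j-x_i\|$, and (8) implies (7). Let $f$ be given by Lemma 6.

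Assume now that $g$ is convex and that $(y_j,y_j^*)=(x_j+h_j,u_j+r_j)\in\partial g$, with $\|h_j\|\le1/(32k)$ and $\|r_j\|\le\beta$. Let $i_0,\dots,i_k$ be the random path followed in the tree, and close it by setting $i_{k+1}:=i_0$. Cyclic monotonicity of $\partial g$ gives
$$0\ge\mathbb E\sum_{t=0}^k\langle y^*_{i_t},y_{i_{t+1}}-y_{i_t}\rangle=A_1+A_2+A_3,$$
where $A_1,A_2,A_3$ are the expectations of the sums of, respectively,
$$\langle u_{i_t},x_{i_{t+1}}-x_{i_t}\rangle,\qquad\langle r_{i_t},x_{i_{t+1}}-x_{i_t}\rangle,\qquad\langle y^*_{i_t},h_{i_{t+1}}-h_{i_t}\rangle.$$

By (8), $A_1=v/18=a/4$. For $t<k$, the functional $r_{i_t}$ is known at time $t$, so $\mathbb E\langle r_{i_t},M_{t+1}-M_t\rangle=0$. Only the closing step and the vectors $s_j$ contribute to $A_2$, and
$$|A_2|\le\tfrac\beta2\,\mathbb E\|M_0-M_k\|+2\beta\,\mathbb E\sum_{t=0}^k\|s_{i_t}\|\le\beta+2\beta\sigma v=\tfrac32\beta.$$
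Finally, $|A_3|\le2(k+1)(a+\beta)/(32k)\le(a+\beta)/8$. Altogether,
$$\frac a4\le\frac32\beta+\frac{a+\beta}8,$$
so $\beta\ge a/13\ge v/60$. ■

Let $\beta_X(n)$ be the infimum of the numbers $\beta$ with the following property: for every $f\in\mathcal C_1$, there is a proper lower semicontinuous convex $g$ such that $\partial f$ and $\partial g$ are $(1/n,\beta)$-close. The corresponding number for $\mathcal C_\varepsilon$ is $\varepsilon\beta_X(n)$.

**Theorem 9 (The sharp rate)** *Let $\dim X\ge2$ and $n\ge32$. Then*
$$c\,V_X(n)\le\beta_X(n)\le6\,V_X(n),$$
*where $c=1/3840$ if $X$ is infinite dimensional, and $c=1/(84\sqrt d)$ if $\dim X=d$.*

**Proof.** The upper bound is Theorem 5. In finite dimensions, the lower bound follows from Proposition 7 and $V_X(n)\le\sqrt{dn}$.

In infinite dimensions, put $k:=\lfloor n/32\rfloor$, so that $32k\le n\le64k$. Conditioning on an atom at time 0 shows that $V_X(k)$ can be computed with martingales having a constant initial value. One such martingale has variation 1, so we may keep only those with variation at least 1. Proposition 8 then gives $\beta_X(n)\ge V_X(k)/60$. By subadditivity, $V_X(n)\le64V_X(k)$. ■

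## 5 Hausdorff distance and the geometry of the space

Equip $X\times X^*$ with the maximum norm, and let $\operatorname{haus}$ be the associated Hausdorff distance. For $0<\varepsilon\le1$ put
$$D_X(\varepsilon):=\sup_{f\in\mathcal C_\varepsilon}\ \inf_g\ \operatorname{haus}(\partial f,\partial g),$$
where $g$ ranges over the proper lower semicontinuous convex functions.

A norm has *power type $q$* if its modulus of convexity is at least $ct^q$ for some $c>0$. We recall two classical facts (see [9, 19] and [20, Chapters 10 and 11]).

(F1) If $X$ is not superreflexive, there is $\delta>0$ such that, for every $n$, some $n$-step martingale in $B$ has all its increments of norm at least $\delta$. In particular, $V_X(n)\ge\delta n$.

(F2) The space $X$ is superreflexive if, and only if, it has an equivalent norm of some power type $q\in[2,\infty)$. In that case $\sum_k\mathbb E\|M_k-M_{k-1}\|^q$ is uniformly bounded over the martingales in $B$. By Hölder's inequality, $V_X(n)=O(n^{1-1/q})$.

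For superreflexive $X$ we denote by $q_X$ the infimum of these exponents $q$.

**Theorem 10 (Sharp exponents)** *Let $\dim X\ge2$. The following hold, with constants depending on $X$.*

(i) *If $X$ is a Hilbert space or is finite dimensional, then $D_X(\varepsilon)\asymp\varepsilon^{2/3}$.*

(ii) *If $X$ is an infinite dimensional $L^p$ space with $1<p<\infty$, then $D_X(\varepsilon)\asymp\varepsilon^{q/(2q-1)}$, where $q=\max\{p,2\}$.*

(iii) *If $X$ is not superreflexive, then $D_X(\varepsilon)\asymp\varepsilon^{1/2}$.*

(iv) *If $X$ is superreflexive, then*
$$\sup\{\gamma\mid D_X(\varepsilon)=O(\varepsilon^\gamma)\}=\frac{q_X}{2q_X-1}>\frac12.$$

**Proof.** Theorem 5 and the definition of $\beta_X$ give, for every $n$,
$$\min\{1/n,\ \varepsilon\beta_X(n)\}\le D_X(\varepsilon)\le\max\{1/n,\ 6\varepsilon V_X(n)\}.\tag{9}$$
Let $\theta\in[1/2,1]$ and take $n=\lceil32\,\varepsilon^{-1/(1+\theta)}\rceil$. Then $V_X(n)=O(n^\theta)$ implies $D_X(\varepsilon)=O(\varepsilon^{1/(1+\theta)})$, and $\beta_X(n)\ge cn^\theta$ implies the reverse estimate. For $\theta=1-1/q$, the exponent $1/(1+\theta)$ equals $q/(2q-1)$.

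Assertion (i) now follows from Proposition 7, and (iii) from (F1) and Theorem 9. The upper bound in (ii) follows from (F2), since $L^p$ has power type $\max\{p,2\}$. The lower bound comes from Proposition 7 when $p\le2$. When $p>2$, apply Theorem 9 and consider the martingale $n^{-1/p}\sum_{i\le k}\pm e_i$, with independent symmetric signs and disjointly supported unit vectors $e_i$. Its variation is $n^{1-1/p}$.

In (iv), the inequality $\ge$ follows from (F2). For the converse, suppose that $D_X(\varepsilon)\le C_0\varepsilon^\gamma$, with $C_0\ge1$ and $\gamma>1/2$. Proposition 7 forces $\gamma\le2/3$, so $\gamma=q/(2q-1)$ for some $q\in[2,\infty)$. Taking $\varepsilon=(2C_0n)^{-1/\gamma}$ in (9) gives $\varepsilon\beta_X(n)\le1/(2n)$. By Theorem 9, there is $C$ such that
$$V_X(n)\le L_n:=Cn^{1-1/q}\qquad(n\ge1).$$
It remains to show that $X$ has an equivalent norm of power type $q'$ for every $q'>q$. We use the standard summation argument (compare [11]).

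The function
$$F_n(x):=\frac{\psi_n(x)+\psi_n(-x)-2\psi_n(0)}{4L_n}$$
is even, convex, nonnegative and 1-Lipschitz, and $F_n(0)=0$. By (4), if $x,y\in B$ and $\|x-y\|\ge8Cn^{-1/q}$, then
$$\frac{F_n(x)+F_n(y)}2-F_n\Big(\frac{x+y}2\Big)\ge\frac{\|x-y\|}{4L_n}-\frac1n\ge\frac1n.$$
Put $F:=\|\cdot\|+\sum_{j\ge1}j^{-2}F_{2^j}$ and $K:=\{F\le1\}$. The function $F$ is 3-Lipschitz and $\frac13B\subset K\subset B$. So $K$ is the unit ball of an equivalent norm $|\cdot|$.

Let $x,y\in K$ with $|x-y|\ge t>0$, and let $j\ge1$ be the least integer with $8C2^{-j/q}\le t/3$. The midpoint $z$ of $[x,y]$ satisfies $F(z)\le1-\delta$, where $\delta:=j^{-2}2^{-j}\ge ct^{q'}$ and $c>0$ depends only on $C,q,q'$. Hence $z+\frac\delta3K\subset K$, which gives $|z|\le1-\delta/3$. Thus $q_X\le q$. ■

## 6 Distance between gradients in Euclidean spaces

We now leave the points fixed and measure the error on the gradients in the mean. Let $Q:=[0,1]^d$, with the Euclidean norm $|\cdot|$.

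**Theorem 11 (Sharp rates in $L^p$)** *Let $d\ge2$, $1\le p\le\infty$ and $0<\varepsilon\le1$. Then, with constants depending only on $d$,*
$$\sup_f\ \inf_g\ \|\nabla f-\nabla g\|_{L^p(Q)}\asymp\varepsilon^{\min\{2/3,\ 2/(p+1)\}},$$
*where $f$ ranges over the 1-Lipschitz $\varepsilon$-convex functions on $Q$, and $g$ over the real-valued convex functions on the interior of $Q$.*

**Proof.** The letters $C,c$ stand for positive constants depending only on $d$.

*Upper bound.* For $p=\infty$ take $g=0$. The case $p<2$ follows from the case $p=2$, so let $2\le p<\infty$. Put $A:=\varepsilon^{2/(p+1)}\le1$ and $h:=f+A|\cdot|^2$. This function is $L$-Lipschitz on $Q$, with $L:=1+2\sqrt d$.

For a convex combination $z=\sum\lambda_ix_i$, we have
$$\sum\lambda_i|x_i|^2-|z|^2\ge\Big(\sum\lambda_i|x_i-z|\Big)^2.$$
Since $\varepsilon r-Ar^2\le\eta:=\varepsilon^2/(4A)$ for all $r$, inequality (3) shows that the convex hull $g_0$ of $h$ lies between $h-\eta$ and $h$. The same bounds hold on $Q$ for the convex $L$-Lipschitz function $g:=\inf_{y\in Q}\{g_0(y)+L|\cdot-y|\}$. Thus $w:=h-g$ satisfies $0\le w\le\eta$ and $|\nabla w|\le2L$.

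Restrict these functions to a unit segment of $Q$ parallel to a coordinate axis, parametrized by that coordinate $t$. By (1), $f'(t)\ge f'(s)-2\varepsilon$ whenever $s\le t$ are points of differentiability. So the nondecreasing function $b(t):=\sup_{s\le t}f'(s)$ satisfies $|b|\le1$ and $0\le b-f'\le2\varepsilon$ almost everywhere. It follows that $w'$ differs by at most $2\varepsilon$ from $b+2At-g'$, a function whose supremum norm and total variation are at most $C$. Integrating by parts,
$$\int_0^1w'^2\le C\eta+2\varepsilon\Big(\int_0^1w'^2\Big)^{1/2}.$$
Hence $\int_0^1w'^2\le C\varepsilon^2/A$. By Fubini's theorem and the bound on $|\nabla w|$,
$$\|\nabla f-\nabla g\|_p\le CA+\|\nabla w\|_p\le CA+C(\varepsilon^2/A)^{1/p}\le C\varepsilon^{2/(p+1)}.$$

*Lower bound.* By Fubini's theorem it suffices to treat $d=2$, with coordinates $(t,s)$. Let $\omega\ge1$ and $\delta:=\varepsilon/(16\omega)$, and let $K\ge1$ be an integer with $K^2\delta\le1/16$. Define
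$$f:=\max_{0\le k\le K}f_k,\qquad f_k(t,s):=\frac kK\,s-\frac{k^2}{2K^2}+(-1)^k\delta\cos\omega t.$$
Each $f_k$ is the sum of an affine function and an $(\varepsilon/16)$-Lipschitz one. So $f/2$ is 1-Lipschitz and $\varepsilon$-convex, and it is enough to prove the estimate for $f$.

Put $c_k:=(2k-1)/(2K)$ and $\sigma:=2K\delta\le1/(8K)$. For $1\le k\le K$,
$$f_k-f_{k-1}=(s-c_k)/K+2(-1)^k\delta\cos\omega t.$$
Therefore $f=f_k$ on the line $s=c_k+\sigma$, and $f=f_{k-1}$ on the line $s=c_k-\sigma$. Name these two ordinates $s_+$ and $s_-$ in such a way that $f(t,s_\pm)=\mathrm{const}\pm\delta\cos\omega t$. Let $\Sigma_k$ be the strip of $Q$ between the two lines.

Let $g$ be convex and put $w:=g-f$. Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$, and set $\rho_\pm(t):=\chi(t)(1\pm\cos\omega t)\ge0$. Convexity gives $\int\rho_\pm''(t)g(t,s_\pm)\,dt\ge0$. Adding these two inequalities, we obtain
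$$2\delta\omega^2\!\int\chi\cos^2\omega t\,dt\le\int\chi''\,[w(t,s_+)+w(t,s_-)]\,dt+\int(\chi\cos\omega t)''\,[w(t,s_+)-w(t,s_-)]\,dt.\tag{10}$$
The left-hand side is at least $c\delta\omega^2$, and the last integral is at most $C\omega^2\int_{\Sigma_k}|\nabla w|$. Furthermore, for all $s,s'\in(0,1)$,
$$\Big|\int\chi''(t)w(t,s)\,dt\Big|\le C\int_0^1|\partial_tw(t,s')|\,dt+C\|\partial_sw\|_1.$$
Averaging over $s'$ bounds the first integral on the right of (10) by $C\|\nabla w\|_1$.

The strips $\Sigma_k$ are disjoint and have total area $4K^2\delta$. Averaging (10) over $k$ and using Hölder's inequality, we get
$$\delta\omega^2\le C\Big(1+\frac{\omega^2}K(K^2\delta)^{1-1/p}\Big)\|\nabla w\|_p,$$
and therefore
$$\|\nabla w\|_p\ge c\min\big\{\delta\omega^2,\ K^{-1}(K^2\delta)^{1/p}\big\}.$$
For $p\le2$, take $\omega=\varepsilon^{-1/3}$ and $K=\lfloor\varepsilon^{-2/3}\rfloor$. Then $1/64\le K^2\delta\le1/16$, and both terms are at least $c\varepsilon^{2/3}$. For $p>2$, take $K=1$ and $\omega=\varepsilon^{-(p-1)/(p+1)}$, with $\omega=1/\varepsilon$ if $p=\infty$. Both terms are then at least $c\varepsilon^{2/(p+1)}$. ■

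**Remark.** The case $p=\infty$ shows that the decomposition of [18] has no analogue in several variables. However small $\varepsilon$ is, some 1-Lipschitz $\varepsilon$-convex function on the square differs from every convex function by a function with Lipschitz constant at least $c$.

## 7 The case of arbitrary operators

In reflexive spaces, a one-sided form of Theorem 5 holds for operators that are not subdifferentials. Write $\pi(x,x^*):=\langle x^*,x\rangle$. We use two known results, both for reflexive $X$.

(R1) Every minimal element among the convex functions on $X\times X^*$ that majorize $\pi$ is the Fitzpatrick function
$$\varphi_S(x,x^*):=\pi(x,x^*)-\inf_{(y,y^*)\in S}\langle x^*-y^*,x-y\rangle$$
of a maximal monotone operator $S$ (see [14]).

(R2) If $S$ is maximal monotone, $\varphi_S(x,x^*)<\pi(x,x^*)+\eta$ and $\alpha>0$, then the pair $(x,x^*)$ is $(\alpha,\eta/\alpha)$-covered by $S$ (see [3] and [13, Theorem 4.2]).

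**Theorem 12 (Monotone approximation)** *Let $X$ be reflexive, let $T$ be a nonempty $\varepsilon$-monotone operator with domain in $B$, and let $n\ge1$. Then $T$ is $(1/n,\,4\varepsilon V_X(n))$-covered by a maximal monotone operator. If $\dim X\ge2$ and $X$ is a Hilbert space or is finite dimensional, the resulting order $\varepsilon\sqrt n$ is optimal for $n\ge4$.*

**Proof.** Put $V:=V_X(n)$ and $\eta:=2\varepsilon V/n$. Choose $p(x)\in\partial\psi_n(x)$ for each $x\in B$. By (5),
$$\langle p(x)-p(y),x-y\rangle\ge2\|x-y\|-8V/n.$$
So any two pairs $(x,u),(y,u')$ of $T':=T+\frac\varepsilon2p$ satisfy $\langle u-u',x-y\rangle\ge-2\eta$. For a convex combination $(\bar x,\bar u)=\sum\lambda_i(x_i,u_i)$ of pairs of $T'$, it follows that
$$\sum_i\lambda_i\pi(x_i,u_i)-\pi(\bar x,\bar u)=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,x_i-x_j\rangle\ge-\eta.$$
Let $H$ be the convex hull of the function equal to $\pi+\eta$ on $T'$ and to $+\infty$ elsewhere. The last inequality says that $H\ge\pi$.

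The infimum of a chain of convex majorants of $\pi$ is again a convex majorant of $\pi$. By Zorn's lemma and (R1), there is a maximal monotone $S$ with $\varphi_S\le H$. Hence $\varphi_S<\pi+3\varepsilon V/n$ on $T'$, and (R2) shows that $T'$ is $(1/n,3\varepsilon V)$-covered by $S$. Since $\|\frac\varepsilon2p\|\le\varepsilon V$, the first assertion follows.

For the second, take $T=\frac\varepsilon2\partial f$ with $f$ as in Proposition 7. This operator is $\varepsilon$-monotone by Proposition 2, and covering it requires $\beta\ge\varepsilon\sqrt n/168$. ■

**Remark.** The proof of Proposition 8 uses cyclic monotonicity. We do not know whether, in a general space, its conclusion remains true for coverings by arbitrary monotone operators. Nor do we know whether the constant $c$ of Theorem 9 can be taken independent of the dimension in finite dimensional spaces.
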